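# A short proof of the oracle inequality for super-learning of an optimal dynamic treatment rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-learner of Luedtke and van der Laan estimates an optimal dynamic treatment rule by using cross-validation to choose a convex combination of candidate estimators. Its main guarantee is an oracle inequality. Suppose the excess loss is bounded, with variance at most a constant multiple of its mean, and the weights lie in a fixed grid of $K$ points. Then the expected excess risk of the selected training-sample fits is at most $1+\lambda$ times that of the oracle, plus a term of order $(\log K)/m$, where $m$ is the validation sample size. We prove this for general cross-validation schemes by applying the bound $e^x\le 1+x+x^2$, $|x|\le1$, to pairs of candidates. The proof invokes no concentration or maximal inequality and integrates no tail bound. It also gives a stronger, exponential moment form of the result.

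## 1 Introduction

Consider a study in which each subject receives a binary treatment at two time points. A dynamic treatment rule assigns each treatment using covariates measured so far, and it is optimal if it maximizes the mean outcome. One can estimate such a rule through conditional treatment effects, called blip functions (Robins, 2004), or through weighted classification (Zhao et al., 2012). Luedtke and van der Laan (2014) combine estimators of both kinds by cross-validation. Their main theorem says that, with a known intervention mechanism and under boundedness and variance conditions on the loss, the selected combination performs nearly as well as the best one on a finite grid.

This guarantee rests on the theory of cross-validation developed by van der Laan and Dudoit (2003), Dudoit and van der Laan (2005), van der Laan et al. (2006) and van der Vaart et al. (2006). That theory controls two empirical process remainders by means of Bernstein's inequality. Blanchard and Massart (2006) give a short argument, also based on Bernstein's inequality, for a single split of the sample.

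We give a direct proof for any number of splits. To each ordered pair of candidates we attach a positive random variable with mean at most one. For the pair consisting of the selector and the oracle, this variable dominates the exponential of the quantity to be bounded. Summing over pairs finishes the proof. Such exponential moment arguments are well established in learning theory (Zhang, 2006; Catoni, 2007; Alquier, 2021), and Catoni's relative bounds already compare pairs of predictors. Our contribution is to arrange these ideas so that one estimate proves the whole cross-validation inequality.

The copy of Luedtke and van der Laan's report available to us lacks its opening sections, including the displayed statement of their theorem. We have therefore reconstructed the statement in the standard form for this literature. It is consistent with their Discussion, with the variance condition (13) verified in their Appendix B, and with the account of Díaz et al. (2017). We allow any loss satisfying the two conditions, any finite grid, and an oracle that depends on the data.

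Section 2 describes the estimation problem. Section 3 states and proves the oracle inequality. Section 4 applies it at each time point, and Section 5 closes with a discussion. The appendix verifies the examples and gives a direct proof of the report's result on convex surrogate losses. Section 3 uses nothing from later sections.

## 2 Formulation of the estimation problem

### 2.1 Data and loss functions

We observe independent copies $O_1,\dots,O_n$ of
$$O=(L(0),A(0),L(1),A(1),Y)\sim P_0 .$$
Here $L(k)$ contains covariates, $A(k)=(A_1(k),A_2(k))$ consists of a binary treatment and an indicator of remaining uncensored, and $Y$ is the outcome. We write $Ph=\int h\,dP$, and take all functions and estimators to be measurable.

Fix a time point, and let $X$ denote the variables that the rule may use there. A real-valued latent function $f$ defines the treatment decision $d_f(X)=I(f(X)\ge0)$. Let $\mathcal L(f)(O)$ be a loss function whose risk $P_0\mathcal L(f)$ is minimized at $f_0$.

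Given candidate estimators $\hat f_1,\dots,\hat f_J$, put $\hat f_\alpha=\sum_j\alpha_j\hat f_j$. The weight vector $\alpha$ ranges over a nonrandom set $G_n$ of $K$ points in the simplex.

### 2.2 Cross-validation

Let $B_n$ be a random subset of $\{1,\dots,n\}$ of size $m=np\ge 1$, independent of the data. It indexes the validation sample, and its complement indexes the training sample. Their empirical distributions are $P^1_{n,B_n}$ and $P^0_{n,B_n}$, respectively. The symbol $E_{B_n}$ averages over the split with the data held fixed, while $E$ averages over everything.

Define the excess loss
$$h_\alpha=\mathcal L\big(\hat f_\alpha(P^0_{n,B_n})\big)-\mathcal L(f_0).$$
We allow $\mathcal L$ and $f_0$ to depend on the training sample as well. All that matters is that the function $h_\alpha$ is determined by the split and the training sample.

The true and empirical cross-validated excess risks are
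$$R(\alpha)=E_{B_n}P_0h_\alpha,\qquad \hat R(\alpha)=E_{B_n}P^1_{n,B_n}h_\alpha .$$
The *cross-validation selector* $\alpha_n$ minimizes $\hat R$ over $G_n$, and the *oracle* $\tilde\alpha_n$ minimizes $R$ over $G_n$. Both depend on the data. Computing $\alpha_n$ does not require $f_0$, which contributes the same term to every $\hat R(\alpha)$.

## 3 Oracle inequality

Section 3.1 gives the theorem and its proof. Section 3.2 compares the proof with earlier ones.

### 3.1 Statement and proof

**Theorem 1.** *Suppose there are constants $M_1,M_2\in(0,\infty)$ such that, for all $\alpha\in G_n$ and almost every split and training sample,*
$$|h_\alpha|\le M_1\quad P_0\text{-a.s.},\qquad \operatorname{Var}_{P_0}(h_\alpha)\le M_2\,P_0h_\alpha. \tag{1}$$
*Let $\lambda>0$ and $C=(M_1+M_2)(2+\lambda)^2/\lambda$. Then*
$$E\,R(\alpha_n)\le(1+\lambda)\,E\min_{\alpha\in G_n}R(\alpha)+\frac{2C\log K}{m}. \tag{2}$$
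*More strongly, $\Delta=R(\alpha_n)-(1+\lambda)R(\tilde\alpha_n)$ satisfies*
$$E\,e^{m\Delta/C}\le K^2. \tag{3}$$

We use the bound $e^x\le1+x+x^2$ for $|x|\le1$, which holds because $\sum_{k\ge2}1/k!<1$.

**Proof of Theorem 1.** Put $M=M_1+M_2$. By (1), $0\le P_0h_\alpha\le M_1$, and hence $P_0h_\alpha^2\le MP_0h_\alpha$. The number $t=\lambda/\{2M(2+\lambda)\}$ satisfies
$$2Mt<1,\qquad t-2Mt^2=1/C,\qquad t+2Mt^2=(1+\lambda)/C.$$

Fix $\alpha,\beta\in G_n$, condition on the split and the training sample, and set $u_{\alpha\beta}=\{P_0h_\alpha-(1+\lambda)P_0h_\beta\}/C$. Since $|t(h_\beta-h_\alpha)|\le1$ and $(h_\beta-h_\alpha)^2\le2h_\alpha^2+2h_\beta^2$,
$$
P_0e^{t(h_\beta-h_\alpha)}\le1+tP_0(h_\beta-h_\alpha)+2Mt^2P_0(h_\alpha+h_\beta)=1-u_{\alpha\beta}\le e^{-u_{\alpha\beta}}. \tag{4}
$$
Under this conditioning the validation observations are independent draws from $P_0$. Multiplying (4) over them shows that
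$$S_{\alpha\beta}=\sum_{i\in B_n}\big\{u_{\alpha\beta}+t(h_\beta-h_\alpha)(O_i)\big\}\qquad\text{satisfies}\qquad Ee^{S_{\alpha\beta}}\le1 .$$

Now hold the data fixed and average over the split:
$$E_{B_n}S_{\alpha\beta}=\frac mC\big\{R(\alpha)-(1+\lambda)R(\beta)\big\}+mt\big\{\hat R(\beta)-\hat R(\alpha)\big\}.$$
At $(\alpha,\beta)=(\alpha_n,\tilde\alpha_n)$ the first term is $m\Delta/C$, and the second is nonnegative because $\alpha_n$ minimizes $\hat R$. Therefore, using Jensen's inequality in the second step,
$$e^{m\Delta/C}\le\sum_{\alpha,\beta\in G_n}e^{E_{B_n}S_{\alpha\beta}}\le\sum_{\alpha,\beta\in G_n}E_{B_n}e^{S_{\alpha\beta}}.$$
Taking expectations gives (3). Finally, $e^{mE\Delta/C}\le Ee^{m\Delta/C}\le K^2$, which is (2). $\square$

By (3) and Markov's inequality, $\Delta\le C\log(K^2/\delta)/m$ with probability at least $1-\delta$.

Suppose that $p$, $M_1$ and $M_2$ are fixed and that $K$ grows at most polynomially in $n$. For each $\lambda$, the remainder in (2) is then $O(\log n/n)$. If $G_n$ contains the vertices of the simplex, the super-learner's expected excess risk is thus at most $1+\lambda$ times that of any library member, up to this remainder. If $\log n/n=o\{ER(\tilde\alpha_n)\}$, then letting $n\to\infty$ and afterwards $\lambda\downarrow0$ gives $ER(\alpha_n)/ER(\tilde\alpha_n)\to1$.

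The theorem also holds for validation samples of unequal sizes, all at least $m$. Multiply $S_{\alpha\beta}$ by $m/|B_n|\le1$. Concavity of $x\mapsto x^{m/|B_n|}$ keeps its conditional exponential moment at most one, and the rest of the proof is unchanged.

### 3.2 Relation to earlier proofs

The earlier proofs of (2) known to us first bound $\Delta$ by two shifted empirical processes, one for the selector and one for the oracle. They apply Bernstein's inequality to each, absorb the variance into the shift, take a union bound and integrate the tail (Dudoit and van der Laan, 2005). Van der Vaart et al. (2006) organize the probabilistic steps as a maximal inequality. In the proof above, the only estimate of a fluctuation is (4). It takes no more work than the first step in the usual proof of Bernstein's inequality itself.

The closest short proof is that of Blanchard and Massart (2006, Theorem 1), who also work with differences of candidate losses and who allow more general variance conditions. They use Bernstein's inequality, a union bound, a convex duality bound on the resulting square roots, and tail integration. Their single split makes the oracle nonrandom once the training sample is given. With several folds, the oracle can depend on every observation, and the selector need not minimize the empirical risk on any one fold. Their result therefore cannot simply be averaged over folds.

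Exponential moment proofs for empirical risk minimization commonly compare each candidate with the risk minimizer and treat the comparator's empirical risk separately; see conditions $(C_5)$ and $(C_2)$ of Balázs et al. (2016). That route can be adapted to prove (2), but the random oracle calls for a second deviation bound in the opposite direction. Summing over ordered pairs removes both the decomposition and the second bound, since the empirical risks enter only through a difference of known sign.

## 4 Sequential super-learning

We now illustrate condition (1) with losses of the kind proposed by Luedtke and van der Laan (2014). Let $g_{A(k)}$ be the known conditional probability of the observed $A(k)$ given the past. Assume that $|Y|\le1$, and that each uncensored treatment has conditional probability at least $\gamma>0$ given any uncensored past. Censored subjects remain censored. Put $c=\gamma^{-2}$, and let $V(0)$ and $V(1)$ be the covariate summaries available to the rule.

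### 4.1 Second time point

Take $X=(A(0),V(1))$ and define
$$W=\frac{A_2(0)}{g_{A(0)}},\qquad D=\frac{A_2(1)\{2A_1(1)-1\}}{g_{A(1)}}\,Y,\qquad b(X)=\frac{E[WD\mid X]}{E[W\mid X]},$$
with $0/0=0$. The function $b$ is the blip function in inverse probability weighted form. Each of $W$, $|D|$ and $|b|$ is at most $c$. In both examples below $f_0=b$. The proofs are in Appendix A.

**Example 1 (Blip function).** Let $\mathcal L(f)=W\{D-f(X)\}^2$, and suppose the candidates are bounded in absolute value by $c$. Then (1) holds with $M_1=8c^3$ and $M_2=16c^3$.

**Example 2 (Mean outcome and weighted classification).** Put $U=WD$, and let
$$\mathcal L(f)=|U|\,I\{d_f(X)\ne I(U\ge0)\}=U^+-U\,d_f(X). \tag{5}$$
Up to a term free of $f$, this is the negative inverse probability weighted outcome under $d_f$. Suppose that, for some $\kappa>0$,
$$E[U^2\mid X]\le\kappa\,\big|E[U\mid X]\big|\quad\text{a.s.} \tag{6}$$
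Then (1) holds with $M_1=c^2$ and $M_2=\kappa$. Condition (6) holds with $\kappa=c^3/\tau$ if $|b|\ge\tau>0$ wherever $E[W\mid X]>0$.

### 4.2 First time point

Let $d$ be a second time point rule that is either fixed or fitted entirely within the training sample. Take $X=V(0)$, $W=1$ and
$$D=\frac{A_2(0)\{2A_1(0)-1\}}{g_{A(0)}}\cdot\frac{I\{A(1)=(d(A(0),V(1)),1)\}}{g_{A(1)}}\,Y.$$
Now $b=E[D\mid X]$, computed with $d$ held fixed, is the blip function for the first treatment when $d$ is followed afterwards.

Theorem 1 permits the loss and its minimizer to depend on the training sample, so it applies directly. The constants in Example 1 do not depend on $d$. Example 2 requires (6) to hold with the same $\kappa$ for almost every fitted $d$. In both cases the excess risk is measured against the best first time point function given $d$.

## 5 Discussion

Under (1), the oracle inequality follows from a quadratic bound on the exponential, independence within one validation sample, and convexity. The dependence between folds never has to be examined, and the argument does not use the longitudinal structure of the data.

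As is usual for this inequality, the risks refer to estimators fitted on the training samples, and the weights lie in a finite grid. The theorem concerns selectors that minimize a cross-validated empirical loss. It does not cover a CV-TMLE criterion whose targeting step is fitted on the validation samples. We have not optimized the constant $C$.

## Appendix

### A Proofs for the examples

**Proof for Example 1.** For a fixed $f$, the excess loss is $h=W(b-f)(2D-f-b)$, so $|h|\le8c^3$. The definition of $b$ gives $E[W(D-b)\mid X]=0$, and hence $P_0h=P_0\{W(b-f)^2\}$. Since $W(2D-f-b)^2\le16c^3$, it follows that $P_0h^2\le16c^3P_0h$. $\square$

**Proof for Example 2.** Write $\mu=E[U\mid X]=b\,E[W\mid X]$, so that $d_\mu=d_b$. By (5), the excess loss is $h=U(d_\mu-d_f)$. Thus $|h|\le c^2$ and
$$P_0h=E\big[|\mu|\,I(d_f\ne d_\mu)\big]. \tag{7}$$
By (6), $P_0h^2=E[U^2I(d_f\ne d_\mu)]\le\kappa P_0h$. The sufficient condition follows from $E[U^2\mid X]\le c^3E[W\mid X]\le c^3|\mu|/\tau$. $\square$

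### B Convex surrogate losses

Theorem 5 of Luedtke and van der Laan (2014) justifies replacing (5) by a convex surrogate. Their proof changes the measure and then invokes two calibration theorems of Bartlett et al. (2006). We give a direct argument. The use of the tangent line at zero comes from Bartlett et al.; Wang (2026) also uses it for treatment rules.

Let $U$ be any integrable random variable and put $\mu=E[U\mid X]$. Let $r(f)$ denote the right side of (7), which is the excess risk for the loss (5). Define
$$\mathcal R_\phi(f)=E\big[U^+\phi(f(X))+U^-\phi(-f(X))\big],$$
and let $\mathcal R_\phi^*$ be its infimum over measurable real-valued $f$.

**Theorem 2.** *Let $\phi:\mathbb R\to[0,\infty)$ be convex and differentiable at zero, with $\phi'(0)=-s<0$. If $\mathcal R_\phi(f_i)\to\mathcal R^*_\phi$, then $r(f_i)\to0$.*

**Proof of Theorem 2.** For $t>0$, put $\omega(t)=\max_{x=\pm t}\{\phi(x)-\phi(0)+sx\}$. Then $\omega\ge0$ and $\omega(t)=o(t)$ as $t\downarrow0$. By convexity,
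$$U^+\phi(x)+U^-\phi(-x)\ge|U|\phi(0)-sUx\qquad\text{for all }x.$$
At $x=\pm t$ the two sides differ by at most $|U|\omega(t)$.

Take $f$ with finite surrogate risk. Let $f^{(t)}$ equal $t(2d_\mu-1)$ on $\{d_f\ne d_\mu\}$ and equal $f$ elsewhere. On that set, $\mu f\le0$ and $\mu f^{(t)}=t|\mu|$. There, the conditional surrogate risk of $f$ given $X$, minus that of $f^{(t)}$, is therefore at least $st|\mu|-\omega(t)E[|U|\mid X]$. Integrating gives
$$\mathcal R_\phi(f)-\mathcal R_\phi^*\ge\mathcal R_\phi(f)-\mathcal R_\phi(f^{(t)})\ge st\,r(f)-\omega(t)E|U|.$$
Since $0\le\mathcal R^*_\phi\le\phi(0)E|U|<\infty$, this applies to $f_i$ for all large $i$. Hence $\limsup_i r(f_i)\le\omega(t)E|U|/(st)$. Let $t\downarrow0$. $\square$
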